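\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\htn}{\widehat{\bm{\theta}}_n}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\Dcon}{\stackrel{\mathcal{D}}{\rightarrow}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\title{On the limit laws of minimum contrast estimators for multivariate spatial point processes}
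\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum contrast (MC) method fits a multivariate spatial point process by comparing powers of the empirical and the model $K$-function matrices. Powers below one are the usual choice, but they make the contrast singular at distance zero. For strongly mixing processes whose close pairs do not cluster, we give an integral test that is necessary and sufficient for asymptotic normality of the MC estimator at the standard rate. The moment bounds of order $2+\delta$ in the existing theory are replaced by uniform integrability. When the test fails, we determine the rate of the estimator and approximate its law by a functional of Poisson processes, using joint intensities of order at most four. For models with power-law behavior at the origin, the limit is normal above a critical power, normal with a logarithmic loss at that power, and non-normal below it. The critical power is $1/4-1/(2d)$ for log-Gaussian Cox models in $\R^d$ and $1/8$ for the planar Gaussian determinantal model. We also prove asymptotic normality with data-driven control parameters.
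\end{abstract}

\section{Introduction}\label{sec:intro}

Maps of tree species, of disease cases and of political violence record events of several types in a common region. Cox and determinantal processes are natural models for such data. Their likelihoods are expensive to evaluate, while their $K$-functions are often explicit. For this reason they are commonly fitted by the minimum contrast (MC) method. With a single type of point, the MC estimator minimizes
\[
\int_0^R w(h)\{K(h;\bt)^c-\widehat K(h)^c\}^2\,dh ,
\]
where $\widehat K$ is a nonparametric estimator, $w$ is a weight and $c>0$. The power $c$ is used to stabilize the variance of $\widehat K$, and $c=1/4$ and $c=1/2$ are the traditional values \citep{diggle}.

The large sample theory of the method goes back to \citet{heinrich} and \citet{guan}. It was extended to inhomogeneous processes by \citet{waage} and to determinantal processes by \citet{bl17} and \citet{poinas}. The work closest to ours is that of \citet{zhu}, who introduced an MC estimator for multivariate processes with a matrix of powers. Their main result, Theorem 4.2, states that it is asymptotically normal at the rate $|D_n|^{-1/2}$, where $D_n$ is the sampling window. Besides mixing and cumulant conditions, they assume bounded moments of order $2+\delta$ for the normalized empirical $K$-function and for a linearized score. They then select the power from the data, among values between $0.1$ and $0.5$.

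Powers below one raise a difficulty. The function $x\mapsto x^c$ has infinite slope at zero, and $\widehat K$ vanishes below the smallest observed distance. Hence neither the uniform convergence of $\widehat K$, on which the linearization in \citet{zhu} rests, nor the functional central limit theorems of \citet{bs} and \citet{svane} suffice to linearize the contrast. \citet{bl17} avoid the difficulty by requiring $c\ge2$ whenever the integral starts at zero. These results do not identify the powers for which the usual normal limit holds, or describe the estimator for the other powers.

We answer both questions, and so strengthen the theorem of \citet{zhu} in three directions.
\begin{enumerate}
\item We prove asymptotic normality under an explicit integral test, with no moments of order $2+\delta$ (Theorem \ref{thm:normal}). Under two conditions at small distances, the test is also necessary (Corollary \ref{cor:iff}).
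\item When the test fails, we find the rate and the asymptotic law of the estimator (Theorem \ref{thm:poisson}). For power-law models this gives an explicit limit for every matrix of powers (Theorem \ref{thm:three}).
\item We show that the normal limit persists when the powers and the range are chosen from the data (Theorem \ref{thm:data}).
\end{enumerate}

Several ideas come from earlier work. Poisson limits for the shortest distances in an independent sample are due to \citet{silverman}. Gaussian and Poisson integrals arise in a similar way as limits of weighted norms of the uniform empirical process \citep{csorgo}. The role of uniform integrability in the central limit theorem for mixing sequences was identified by \citet{denker}, and the Hilbert space treatment of minimum distance estimators follows \citet{millar}. Like \citet{guan} and \citet{zhu}, we use Bernstein's blocks. Our main technical step is a Lindeberg-type bound for counts of close pairs that needs only their second moments (Lemma \ref{lem:sparse}). Its proof adapts to characteristic functions the device of doubling the block size, familiar from the moment bounds of \citet{ibragimov}.

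Sections \ref{sec:pairs} and \ref{sec:mc} fix the notation and define the estimator. Section \ref{sec:sampling} contains the main results, Section \ref{sec:practice} treats the choice of control parameters, and Section \ref{sec:examples} computes the critical power in two models. Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Joint intensity functions and close pairs}\label{sec:pairs}

Let $\underline X=(X_1,\dots,X_m)$ be a stationary point process on $\R^d$ whose superposition is simple. For types $i_1,\dots,i_k$, with repetitions allowed, the joint intensity $\lambda_{i_1\cdots i_k}(x_1,\dots,x_k)$ is the density of the expected number of $k$-tuples of distinct points of these types. We assume that it exists and is locally integrable for $k\le4$. A range $R>0$ is fixed throughout. We write $a\lesssim b$ if $a$ is at most a constant times $b$, where the constant does not depend on $n$ or on the distances and side lengths involved, and $a\asymp b$ if also $b\lesssim a$.

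Let $e=\{i,j\}$ be an unordered pair of types, where $i=j$ is allowed. An \emph{$e$-pair} is an unordered pair of distinct points, one from $X_i$ and one from $X_j$. Its \emph{length} is the distance between the points and its \emph{location} is their midpoint. Let $M_e(A,h)$ be the number of $e$-pairs located in $A$ with length at most $h$. Then $\Ex M_e(A,h)=|A|q_e(h)$, where
\[
q_e(h)=\frac{Q_e(h)}{\nu_e},\qquad
Q_e(h)=Q_{ij}(h)=\int_{\|u\|\le h}\lambda_{ij}(0,u)\,du=\lambda_i\lambda_jK_{ij}(h).
\]
Here $\nu_e=2$ if $i=j$ and $\nu_e=1$ otherwise, and $K_{ij}$ is the marginal or cross $K$-function. The function $q_e$ is continuous and nondecreasing, with $q_e(0)=0$.

For $e=\{i,j\}$ and $e'=\{k,l\}$, we measure the dependence between different pairs by
\begin{align}
\Gamma_{ee'}(s,h)=\int_{\|u\|\le s}\int_{\|u'\|\le h}\Big[&\int_{\R^d}\big|\lambda_{ijkl}(0,u,z,z+u')-\lambda_{ij}(0,u)\lambda_{kl}(0,u')\big|\,dz\nonumber\\
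&+\sum\lambda_{i_0i_1i_2}(0,u,u')\Big]\,du'\,du. \label{eq:Gamma}
\end{align}
The sum runs over the triples of types with $\{i_0,i_1\}=e$ and $\{i_0,i_2\}=e'$. We put $v_e(h)=q_e(h)+\Gamma_{ee}(h,h)$. Finally, for a nonnegative measure $\mu$ on $[0,R]$, let
\begin{equation}\label{eq:J}
J_e(\mu)=\iint q_e(s\wedge h)\,\mu(ds)\mu(dh)=\int_0^R\mu([r,R])^2\,dq_e(r)=\int_0^\infty\mu\{q_e\ge x\}^2\,dx .
\end{equation}
The three expressions agree by Fubini's theorem.

\section{Minimum contrast estimation}\label{sec:mc}

\subsection{The empirical $Q$-function}

The process is observed in increasing compact convex windows $D_n$ with volume $N=N_n\asymp n^d$ and surface area of order $n^{d-1}$. We always take $n$ large. We estimate $Q_{ij}$ by
\[
\widehat Q_{ij}(h)=\frac1N\sum_{x\in X_i\cap D_n}\ \sum_{y\in X_j\cap D_n}b(x,y)\one\{0<\|x-y\|\le h\},
\]
where $b$ is one of the three edge corrections in \citet{zhu}:
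\begin{itemize}
\item[(i)] the translation correction $N/|D_n\cap(D_n+x-y)|$;
\item[(ii)] the minus sampling correction $N\one\{x\in D_n^h\}/|D_n^h|$, where $D_n^h$ consists of the points of $D_n$ at distance more than $h$ from its boundary;
\item[(iii)] for isotropic $\underline X$, Ripley's correction, whose reciprocal is the fraction inside $D_n$ of the sphere with center $x$ through $y$.
\end{itemize}
In each case $\widehat Q_{ij}(h)$ is unbiased. We write $\widehat G_{ij}(h)=\sqrt N\{\widehat Q_{ij}(h)-Q_{ij}(h)\}$.

\subsection{The estimator and its sandwich matrices}

Let $Q_{ij}(h;\bt)=Q_{ji}(h;\bt)$, $\bt\in\Theta\subset\R^p$, be the $Q$-functions of a parametric model, with $Q_{ij}=Q_{ij}(\cdot;\bt_0)$. Let $w\ge0$ be bounded and let $C=[c_{ij}]$ be a symmetric matrix of positive powers. We write $c_e=c_{ij}$. The MC estimator $\htn$ is any measurable minimizer of
\[
U_n(\bt)=\sum_{i,j=1}^m\int_0^Rw(h)\{Q_{ij}(h;\bt)^{c_{ij}}-\widehat Q_{ij}(h)^{c_{ij}}\}^2\,dh=\|\Phi(\bt)-\widehat\Phi\|_{\mathcal H}^2 .
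\]
Here $\Phi(\bt)=[Q_{ij}(\cdot;\bt)^{c_{ij}}]$ and $\widehat\Phi=[\widehat Q_{ij}^{\,c_{ij}}]$ belong to the space $\mathcal H$ of matrix-valued functions that are square integrable for $w(h)\,dh$ on $[0,R]$.

Let $\nabla$ denote the gradient in $\bt$, taken at $\bt_0$ unless stated otherwise. Define
\[
\bxi_e(h)=\bxi_{ij}(h)=c_e^2\,w(h)\,Q_e(h)^{2c_e-2}\,\nabla Q_e(h).
\]
This and all similar integrands are set to zero where $Q_e(h)=0$. The sandwich matrices of \citet{zhu} are
\begin{align}
B&=\sum_{i,j}\int_0^R\bxi_{ij}(h)\nabla Q_{ij}(h)^\top dh,\nonumber\\
S&=\sum_{i,j,k,l}\int_0^R\!\!\int_0^R\lim_{n\to\infty}\cov\{\widehat G_{ij}(s),\widehat G_{kl}(h)\}\,\bxi_{ij}(s)\bxi_{kl}(h)^\top ds\,dh.\label{eq:S}
\end{align}
We do not assume that the integral in \eqref{eq:S} converges.

\section{Sampling properties of the estimator}\label{sec:sampling}

\subsection{Assumptions}

Let $\alpha_V(r)$ be the supremum of $|P(A_1\cap A_2)-P(A_1)P(A_2)|$ over events $A_1,A_2$ determined by the restrictions of $\underline X$ to two congruent compact convex sets that have volume at most $V$ and are at $\ell_\infty$-distance at least $r$.

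\begin{assumption}\label{as:process}
(i) $\Gamma_{ee'}(R,R)<\infty$ for all $e,e'$.
(ii) For some $\varepsilon>0$, $\alpha_V(r)\lesssim\max(V,1)\,r^{-d-\varepsilon}$ for all $V>0$ and $r\ge1$.
\end{assumption}

Part (ii) is the mixing condition of \citet{zhu}. Part (i) follows from their assumption that the reduced cumulant intensities of orders two to four are integrable. Indeed, the difference in \eqref{eq:Gamma} is a sum of products of cumulant intensities, and each product has a factor that links $\{0,u\}$ to $\{z,z+u'\}$.

\begin{assumption}\label{as:model}
(i) $\Theta$ is compact, $\bt_0$ is an interior point, $\Phi:\Theta\to\mathcal H$ is continuous, and $\Phi(\bt)\ne\Phi(\bt_0)$ for $\bt\ne\bt_0$.
(ii) Near $\bt_0$, $\Phi$ has a Fr\'echet derivative with $\|\dot\Phi(\bt)-\dot\Phi(\bt_0)\|\lesssim\|\bt-\bt_0\|$. The entries of $\dot\Phi(\bt_0)$ are $c_{ij}Q_{ij}^{c_{ij}-1}\nabla Q_{ij}$, and $B=\dot\Phi(\bt_0)^*\dot\Phi(\bt_0)$ is invertible.
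\end{assumption}

\citet{zhu} impose smoothness for each fixed $h$. We use an integrated form, which justifies differentiating $U_n$ under the integral sign. This form holds for every $C$ if, uniformly in $h\le R$ and in $\bt$ near $\bt_0$,
\begin{equation}\label{eq:logder}
\|\nabla Q_e(h;\bt)\|+\|\nabla^2Q_e(h;\bt)\|\lesssim Q_e(h;\bt).
\end{equation}

The next assumption says that very close pairs do not occur in clusters. It involves intensities of order at most four and is verified in Section \ref{sec:examples} for a Cox model and a determinantal model.

\begin{assumption}\label{as:isolated}
For some $\delta>0$, $\Gamma_{ee'}(s,h)\lesssim\{q_e(s)q_{e'}(h)\}^{(1+\delta)/2}$ for all $e,e'$ and all $s,h\le R$.
\end{assumption}

Two more conditions are used only where stated. The first is
\begin{equation}\label{eq:UI}
\{\widehat G_{ij}(h)^2\}_n\text{ is uniformly integrable for all $i,j$ and each fixed $h\le R$.}
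\end{equation}
This is weaker than the bound $\sup_n\Ex|\widehat G_{ij}(h)|^{2+\delta}<\infty$ of \citet{zhu}. It is necessary for $\widehat G_{ij}(h)$ to converge to the normal law with its limiting variance. The second condition says that the gradient stays in a pointed cone at small distances: for each $e$ there are $\bm u_e\in\R^p$ and $\omega>0$ such that
\begin{equation}\label{eq:cone}
\bm u_e^\top\bxi_e(h)\ge\|\bxi_e(h)\|\quad\text{whenever }q_e(h)\le\omega .
\end{equation}
It holds, for example, if the direction of $\nabla Q_e(h)$ converges as $q_e(h)\downarrow0$.

\subsection{Asymptotic results}

We call $e$ \emph{regular} if
\begin{equation}\label{eq:test}
\int_0^R\!\!\int_0^RQ_e(s\wedge h)\,\|\bxi_e(s)\|\,\|\bxi_e(h)\|\,ds\,dh<\infty,
\end{equation}
and \emph{singular} otherwise. This test involves only the model $Q$-function, the weight and the power.

\begin{theorem}\label{thm:normal}
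Let Assumptions \ref{as:process} and \ref{as:model} and condition \eqref{eq:UI} hold. Suppose that either
\begin{itemize}
\item[(a)] $\int_0^R\|\bxi_e(h)\|v_e(h)^{1/2}dh<\infty$ for every $e$, or
\item[(b)] Assumption \ref{as:isolated} holds and every $e$ is regular.
\end{itemize}
Then the integral in \eqref{eq:S} converges absolutely and
\begin{equation}\label{eq:clt}
\sqrt N(\htn-\bt_0)\Dcon\mathcal N(\bm0,B^{-1}SB^{-1}).
\end{equation}
\end{theorem}
\noindent\textit{Proof.} This is shown in Appendix \ref{app:normal}.\hfill$\Box$

\begin{remark}\label{rem:quarter}
Condition (a) is automatic when $c_e\ge1$, because $w\|\nabla(Q_e^{c_e})\|$ is integrable. If $v_e\lesssim q_e$, as under Assumption \ref{as:isolated}, it holds for the same reason when $c_e\ge1/2$. If \eqref{eq:logder} holds as well, its integrand is at most a constant times $Q_e^{2c_e-1/2}$, so every $c_e\ge1/4$ is allowed.
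\end{remark}

Now suppose that the set $\mathcal E_0$ of singular $e$ is not empty. For $x>0$, put
\[
F_e(x)=\int_0^R\|\bxi_e(h)\|\one\{q_e(h)\ge x\}\,dh,\qquad F=\sum_{e\in\mathcal E_0}F_e .
\]
By \eqref{eq:J}, $e$ is singular exactly when $\int_0^\infty F_e^2=\infty$. The rate of the estimator will be
\[
s_n=\int_0^{1/N}F(x)\,dx+\Big\{\frac1N\int_{1/N}^\infty F(x)^2dx\Big\}^{1/2}.
\]
Let $\Psi_c(y,t)=c^{-1}t^{1-c}(y^c-t^c)$. With independent unit rate Poisson processes $\Pi_e$ on $[0,\infty)$, define
\[
\bm A_n^*=\frac2N\sum_{e\in\mathcal E_0}\int_0^R\Psi_{c_e}\big(\Pi_e(Nq_e(h)),Nq_e(h)\big)\,\bxi_e(h)\,dh .
\]

\begin{theorem}\label{thm:poisson}
Let Assumptions \ref{as:process}--\ref{as:isolated} hold and let some $e$ be singular. Then $s_n\to0$ and $\sqrt Ns_n\to\infty$. The sequences $(\htn-\bt_0)/s_n$ and $\bm A_n^*/s_n$ are tight, and for every bounded continuous function $g$,
\begin{equation}\label{eq:approx}
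\Ex g\big((\htn-\bt_0)/s_n\big)-\Ex g\big(B^{-1}\bm A_n^*/s_n\big)\to0 .
\end{equation}
If \eqref{eq:cone} also holds, then $(\htn-\bt_0)/s_n$ does not tend to zero in probability.
\end{theorem}
\noindent\textit{Proof.} This is shown in Appendix \ref{app:poisson}.\hfill$\Box$

\medskip
Condition \eqref{eq:UI} is not needed in Theorem \ref{thm:poisson}. Since $\sqrt Ns_n\to\infty$, the two theorems combine into an exact criterion.

\begin{corollary}\label{cor:iff}
Under Assumptions \ref{as:process}--\ref{as:isolated}, \eqref{eq:UI} and \eqref{eq:cone}, the following are equivalent:
\begin{itemize}
\item[(i)] $\sqrt N(\htn-\bt_0)$ is bounded in probability;
\item[(ii)] the integral in \eqref{eq:S} converges absolutely and \eqref{eq:clt} holds;
\item[(iii)] the test \eqref{eq:test} holds for every $e$.
\end{itemize}
\end{corollary}

To obtain explicit limits, suppose that for each $e$ with $\bxi_e\not\equiv\bm0$, as $h\downarrow0$,
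\begin{equation}\label{eq:power}
Q_e(h)=\varrho_eh^{a_e}\{1+o(1)\},\qquad w(h)\nabla\log Q_e(h)=h^{\beta_e-1}\{\bm d_e+o(1)\},
\end{equation}
where $\varrho_e,a_e,\beta_e>0$ and $\bm d_e\ne\bm0$. For these $e$, put
\[
\kappa_e=2c_e+\frac{\beta_e}{a_e},\qquad
\bze_e=\frac{2c_e^2}{a_e}\,\nu_e^{\kappa_e-1}\varrho_e^{-\beta_e/a_e}\,\bm d_e,\qquad \kappa=\min_e\kappa_e .
\]

\begin{theorem}\label{thm:three}
Let Assumptions \ref{as:process}--\ref{as:isolated} and \eqref{eq:power} hold.
\begin{itemize}
\item[(a)] If $\kappa>1/2$ and \eqref{eq:UI} holds, then \eqref{eq:clt} holds.
\item[(b)] If $\kappa=1/2$, then
\[
\sqrt{\frac N{\log N}}\,(\htn-\bt_0)\Dcon\mathcal N\Big(\bm0,\ 4\sum_{e:\kappa_e=1/2}B^{-1}\bze_e\bze_e^\top B^{-1}\Big).
\]
\item[(c)] If $\kappa<1/2$, then
\[
N^\kappa(\htn-\bt_0)\Dcon B^{-1}\sum_{e:\kappa_e=\kappa}\bze_e\,\Xi_e,\qquad
\Xi_e=\frac1{c_e}\int_0^\infty\Big\{\Big(\frac{\Pi_e(t)}t\Big)^{c_e}-1\Big\}t^{\kappa-1}dt .
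\]
Each $\Xi_e$ has a finite, strictly negative mean, and the limit is neither constant nor normal.
\end{itemize}
\end{theorem}
\noindent\textit{Proof.} This is shown in Appendix \ref{app:three}.\hfill$\Box$

\begin{remark}[Estimated intensities]
The contrast is often built from $K_{ij}(\cdot;\bt)$ and $\widehat K_{ij}=\widehat Q_{ij}/(\widehat\lambda_i\widehat\lambda_j)$. Suppose that $\widehat\lambda_i/\lambda_i=1+O_P(N^{-1/2})$, and impose Assumption \ref{as:model} on $K$ instead of $Q$. With $c=c_{ij}$ and $r_n=\{\lambda_i\lambda_j/(\widehat\lambda_i\widehat\lambda_j)\}^c$,
\[
\widehat K_{ij}^c-K_{ij}^c=r_n(\lambda_i\lambda_j)^{-c}(\widehat Q_{ij}^c-Q_{ij}^c)+(r_n-1)K_{ij}^c .
\]
Up to the factors $r_n$ and a term $O_P(N^{-1/2})$, the score is therefore \eqref{eq:score} with $\bxi_{ij}=c^2wK_{ij}^{2c-2}\nabla K_{ij}/(\lambda_i\lambda_j)$. Hence Theorem \ref{thm:poisson} also holds for this estimator, with this $\bxi_{ij}$ and with $B$ computed from $K$.
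\end{remark}

\section{Practical considerations}\label{sec:practice}

\citet{zhu} choose the powers and the range from the data, whereas their limit theorem treats them as fixed. We now allow such a choice. For $\tau=(C,r)$ with $0<r\le R$, let $\htn(\tau)$ be the MC estimator with powers $C$ and range $r$. Suprema over $\tau$ are understood in outer probability.

\begin{theorem}\label{thm:data}
Let $\mathcal T$ be a compact set of such $\tau$, with all powers at least $c_-\in(0,1]$. Let Assumption \ref{as:process}, \eqref{eq:logder} and \eqref{eq:UI} hold. Suppose that Assumption \ref{as:model} holds for each $\tau\in\mathcal T$, that each $Q_e(h;\cdot)$ is continuous on $\Theta$, and that
\begin{equation}\label{eq:envelope}
\int_0^Rw(h)Q_e(h)^{2c_--1}v_e(h)^{1/2}dh<\infty\quad\text{for every }e.
\end{equation}
Then $\sup_{\tau\in\mathcal T}\|\htn(\tau)-\bt_0\|=O_P(N^{-1/2})$. If $\widehat\tau_n\in\mathcal T$ depends on the data and converges in probability to a constant $\tau_0$, then
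\[
\sqrt N\{\htn(\widehat\tau_n)-\htn(\tau_0)\}\to\bm0\quad\text{in probability},
\]
and $\htn(\widehat\tau_n)$ satisfies \eqref{eq:clt} with $B$ and $S$ evaluated at $\tau_0$.
\end{theorem}
\noindent\textit{Proof.} This is shown in Appendix \ref{app:data}.\hfill$\Box$

\medskip
No rate of convergence is required of $\widehat\tau_n$. Under Assumption \ref{as:isolated}, with $w\equiv1$ and $Q_e(h)\asymp h^{a_e}$, condition \eqref{eq:envelope} reads $c_->1/4-1/(2a_e)$. For $\beta_e=1$ this is the threshold in Theorem \ref{thm:three}. Thus the search may cover any compact set of powers above the critical one.

\section{Examples}\label{sec:examples}

In both examples $w\equiv1$, and $\bt_0$ is an interior point of a compact set $\Theta$ of positive parameters.

\subsection{The bivariate log-Gaussian Cox model}

Consider the model of \citet[Section 6.1]{zhu}, now in $\R^d$. It has unit intensities, and the latent Gaussian field has covariances
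\[
\Sigma_{ii}(r)=\sigma_i^2\ee^{-r/\phi_i}+\sigma_3^2\ee^{-r/\phi_3}\quad(i=1,2),\qquad\Sigma_{12}(r)=\pm\sigma_3^2\ee^{-r/\phi_3},
\]
with a known sign. By their Lemma D.1, this process has integrable cumulant intensities of all orders, satisfies Assumption \ref{as:process}(ii), and has $\sup_n\Ex|\widehat G_{ij}(h)|^{2+\delta}<\infty$. So Assumption \ref{as:process} and \eqref{eq:UI} hold.

The joint intensities are products of the factors $\exp\{\Sigma_{ij}(\|x-y\|)\}$ over all pairs of points. The bracket in \eqref{eq:Gamma} is therefore bounded, and $\Gamma_{ee'}(s,h)\lesssim(sh)^d\asymp q_e(s)q_{e'}(h)$. This is Assumption \ref{as:isolated} with $\delta=1$. Differentiation under the integral gives \eqref{eq:logder}. The $Q$-functions determine the $\Sigma_{ij}$ on $[0,R]$, and hence $\bt$. The matrix $B$ is invertible because $\ee^{-r/\phi}$ and $r\ee^{-r/\phi}$ are linearly independent. Finally, \eqref{eq:power} holds with $a_e=d$, $\beta_e=1$ and $\bm d_e=\nabla\Sigma_e(0)\ne\bm0$. Thus
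\[
\eqref{eq:clt}\text{ holds}\quad\Longleftrightarrow\quad\min_{i,j}c_{ij}>\frac14-\frac1{2d}.
\]
In the plane every positive power is allowed, including all those used by \citet{zhu}. In $\R^3$ the critical power is $1/12$. As $d$ grows it tends to $1/4$, so the value $1/4$ in Remark \ref{rem:quarter} cannot be lowered.

\subsection{The Gaussian determinantal model}

Let $m=1$ and let $X_1$ be determinantal with kernel $\lambda\exp(-\|x-y\|^2/\theta^2)$, where $\lambda$ is known and $\lambda(\sqrt\pi\theta)^d\le1$. By Corollary 4.2 of \citet{poinas},
\[
\alpha_V(r)\lesssim V\int_r^\infty t^{d-1}\ee^{-2t^2/\theta_0^2}\,dt .
\]
All reduced cumulant intensities are integrable \citep{bl16}, so $\widehat G_{11}(h)$ has bounded fourth moments \citep{jolivet}. Hence Assumption \ref{as:process} and \eqref{eq:UI} hold.

Here $\lambda_{11}(0,u)=\lambda^2\{1-\exp(-2\|u\|^2/\theta^2)\}$, which is strictly decreasing in $\theta$. This gives \eqref{eq:logder}, Assumption \ref{as:model}, and \eqref{eq:power} with $a_e=d+2$, $\beta_e=1$ and $\bm d_e=-2/\theta_0$.

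It remains to check Assumption \ref{as:isolated}. By Fischer's determinant inequality, the absolute difference in \eqref{eq:Gamma} is at most $\lambda_{11}(0,u)\lambda_{11}(0,u')\lesssim\|u\|^2\|u'\|^2$. Expanding the determinant shows that it is also $O(\ee^{-\|z\|})$. Taking the geometric mean, it is $O(\|u\|\|u'\|\ee^{-\|z\|/2})$. Fischer's inequality also gives $\lambda_{111}(0,u,u')\lesssim\min(\|u\|^2,\|u'\|^2)\le\|u\|\|u'\|$. So $\Gamma_{ee}(s,h)\lesssim(sh)^{d+1}$, and we may take $\delta=d/(d+2)$. Thus
\[
\eqref{eq:clt}\text{ holds}\quad\Longleftrightarrow\quad c>\frac d{4(d+2)}.
\]
In the plane the critical power is $1/8$. With $c=0.1$, the estimator converges at the rate $N^{-0.45}$ to a biased, non-normal limit.

\section{Concluding remarks}\label{sec:conclusion}

A small power gives much weight to the closest pairs in the sample. The test \eqref{eq:test} decides whether these pairs dominate the estimator. When they do not, the sandwich formula is valid. When they do, the estimator behaves as if their lengths formed independent Poisson processes.

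Our results concern the integral criterion with a bounded range and a correctly specified stationary model. A Riemann sum on a fixed grid of positive distances does not see the singularity as $n\to\infty$. We have not treated grids that are refined with $n$, growing ranges, or the singular case without Assumption \ref{as:isolated}.

\appendix

\section{Covariance bounds and edge effects}\label{app:cov}

Assumption \ref{as:process} is in force in all the appendices. For complex variables, $\cov(Y,Z)$ means $\Ex YZ-\Ex Y\,\Ex Z$.

\begin{lemma}\label{lem:cov}
Let $\varphi\ge0$ be bounded with bounded support, and let $\mu,\mu'$ be finite measures on $[0,R]$. Let $f$ and $g$ be complex functions of $e$-pairs and $e'$-pairs of length at most $R$. Suppose that $|f|\le\varphi(z)\mu([r,R])$ and $|g|\le\varphi(z)\mu'([r,R])$ at a pair with location $z$ and length $r$. Then, with sums over pairs,
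\[
\Big|\cov\Big(\sum f,\sum g\Big)-\one\{e=e'\}\Ex\sum fg\Big|\le\|\varphi\|_2^2\iint\Gamma_{ee'}(s,h)\,\mu(ds)\mu'(dh).
\]
\end{lemma}

\begin{proof}
Two pairs coincide, share exactly one point, or are disjoint. Coinciding pairs give the subtracted term. By Campbell's formula, pairs sharing one point give integrals of $fg$ against the third-order intensities in \eqref{eq:Gamma}. Disjoint pairs, less the product of the means, give $(\nu_e\nu_{e'})^{-1}$ times the integral of $fg$ against the difference in \eqref{eq:Gamma}. Use $\varphi(z)\varphi(z')\le\{\varphi(z)^2+\varphi(z')^2\}/2$ and integrate over a common translation of all the points. This yields the factor $\|\varphi\|_2^2$, and Fubini's theorem gives the double integral.
\end{proof}

The same computation shows that $\cov\{M_e(A,s),M_{e'}(A,h)\}$ is the integral of $z\mapsto|A\cap(A-z)|$ against a finite signed measure. By dominated convergence,
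\begin{equation}\label{eq:sigma}
\sigma_{ee'}(s,h)=\lim|A|^{-1}\cov\{M_e(A,s),M_{e'}(A,h)\}
\end{equation}
exists and is the same along $A=D_n$ and along the cubes $A=\Lambda_\ell=[0,\ell)^d$, $\ell\to\infty$. Its absolute value is at most $\one\{e=e'\}q_e(s\wedge h)+\Gamma_{ee'}(s,h)$, and also at most $\{v_e(s)v_{e'}(h)\}^{1/2}$.

By \eqref{eq:J}, $x\mu\{q_e\ge x\}^2\le J_e(\mu)$. Summing over the sets $\{2^{-k-1}\omega<q_e\le2^{-k}\omega\}$, $k\ge0$, we obtain, for any fixed $\delta>0$ and all $x,\omega>0$,
\begin{equation}\label{eq:dyadic}
\mu\{q_e\ge x\}\le\{J_e(\mu)/x\}^{1/2},\qquad\int_{\{q_e\le\omega\}}q_e^{(1+\delta)/2}d\mu\lesssim\omega^{\delta/2}J_e(\mu)^{1/2}.
\end{equation}
Put $I_e(\mu)=J_e(\mu)+\iint\Gamma_{ee}\,d\mu\,d\mu$. For a unit mass at $h$ this equals $v_e(h)$. Under Assumption \ref{as:isolated}, \eqref{eq:dyadic} gives $I_e(\mu)\lesssim J_e(\mu)$, and in particular $v_e\lesssim q_e$.

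\begin{lemma}\label{lem:edge}
For $e=\{i,j\}$, let $\widehat M_{ij}=N\widehat Q_{ij}/\nu_e$. Then $\Ex\widehat M_{ij}(h)=Nq_e(h)$ and $0\le\widehat M_{ij}(h)\lesssim M_e(D_n,h)$. For every finite signed measure $\mu$ and bounded Borel set $A$,
\begin{align*}
\var\int M_e(A,h)\,\mu(dh)&\le|A|\,I_e(|\mu|),\\
\var\int\{\widehat M_{ij}(h)-M_e(D_n,h)\}\,\mu(dh)&\lesssim n^{-1}N\,I_e(|\mu|).
\end{align*}
In particular, $\Ex\widehat G_{ij}(h)^2\lesssim v_e(h)$ and $\sup_{h\le R}\widehat Q_{ij}(h)=O_P(1)$.
\end{lemma}

\begin{proof}
The inradius of a convex body is at least its volume divided by its surface area. So $D_n$ contains a ball with radius of order $n$, and $N\asymp n^d$ then forces its diameter to be $O(n)$. Hence each point of $D_n$ is the vertex of a cone in $D_n$ with fixed angle and height of order $n$, and Ripley's factor is bounded. That factor equals one for pairs located more than $2R$ from the boundary. The points of $D_n$ within $2R$ of the boundary form a set $E_n$ of volume $O(n^{d-1})$, so the volume ratios in the other two corrections are $1+O(n^{-1})$.

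By convexity, a pair with both points in $D_n$ is located in $D_n$. Therefore $\widehat M_{ij}(h)\lesssim M_e(D_n,h)$. Moreover, $\widehat M_{ij}(h)-M_e(D_n,h)$ is a sum over $e$-pairs of length at most $h$, with weights bounded by a constant times $\varphi=n^{-1}\one_{D_n}+\one_{E_n}$. We have $\|\varphi\|_2^2\lesssim N/n$. Apply Lemma \ref{lem:cov} with unit masses at $s$ and $h$, once with $\one_A$ and once with this $\varphi$, and integrate against $|\mu|\otimes|\mu|$.
\end{proof}

\section{Proofs of the theorems}\label{app:proofs}

The proofs use two limit results for pair counts, Lemmas \ref{lem:gauss} and \ref{lem:poisson}. These are proved in Appendix \ref{app:tech}, which depends only on Appendix \ref{app:cov}.

\subsection{Reduction to the score}

Define the score
\begin{align}
\bm A_n=\dot\Phi(\bt_0)^*\{\widehat\Phi-\Phi(\bt_0)\}&=\sum_{i,j}\int_0^R\Psi_{c_{ij}}(\widehat Q_{ij},Q_{ij})\,\bxi_{ij}\,dh\nonumber\\
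&=\sum_{i,j}\frac{\nu_e}N\int_0^R\Psi_{c_e}(\widehat M_{ij},Nq_e)\,\bxi_e\,dh,\label{eq:score}
\end{align}
where $e=\{i,j\}$. For each $e$, the factors $\nu_e$ of the corresponding ordered pairs $(i,j)$ add up to two.

\begin{lemma}\label{lem:expand}
Under Assumption \ref{as:model}, $\htn-\bt_0=B^{-1}\bm A_n+o_P(1)\|\bm A_n\|$ with probability tending to one.
\end{lemma}

\begin{proof}
Let $c_-\le1$ be a positive lower bound for the powers. By Lemma \ref{lem:edge},
\[
|\widehat Q_{ij}^{\,c_{ij}}-Q_{ij}^{c_{ij}}|\le O_P(1)\,|\widehat Q_{ij}-Q_{ij}|^{c_-}
\]
uniformly in $h$, and so $\Delta_n=\|\widehat\Phi-\Phi(\bt_0)\|_{\mathcal H}=o_P(1)$. Since $\|\Phi(\htn)-\Phi(\bt_0)\|_{\mathcal H}\le2\Delta_n$, Assumption \ref{as:model}(i) gives consistency. With probability tending to one, $\htn$ is then an interior minimizer, and Assumption \ref{as:model}(ii) gives
\[
\bm0=\dot\Phi(\htn)^*\{\widehat\Phi-\Phi(\htn)\}=\bm A_n-B(\htn-\bt_0)+O\big(\Delta_n\|\htn-\bt_0\|+\|\htn-\bt_0\|^2\big).
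\]
The claim follows because $B$ is invertible.
\end{proof}

We use two elementary bounds. For $y\ge0$ and $t>0$,
\begin{align}
|\Psi_c(y,t)|&\le|y-t|/c\qquad(c\le1),\label{eq:psi1}\\
|\Psi_c(y,t)-(y-t)|&\lesssim\max(1,y/t)^{(c-1)_+}\min\{|y-t|,(y-t)^2/t\}.\label{eq:psi2}
\end{align}
The second is uniform for $c$ in compact subsets of $(0,\infty)$. By homogeneity it suffices to check both at $t=1$. For \eqref{eq:psi2}, use Taylor's formula on $[1/2,2]$ and the growth of $y^c$ elsewhere.

Also, $\|\bxi_e\|=c_eQ_e^{c_e-1}w\|\nabla(Q_e^{c_e})\|$, and $w\|\nabla(Q_e^{c_e})\|$ is integrable by Assumption \ref{as:model}(ii). Therefore $Q_e\|\bxi_e\|$ is integrable, so $\int\widehat G_{ij}\bxi_e\,dh$ converges absolutely almost surely, and
\begin{equation}\label{eq:Fbound}
F_e(x)\lesssim x^{\min(c_e,1)-1}.
\end{equation}

\begin{lemma}\label{lem:linear}
Let Assumption \ref{as:model} hold and let $e=\{i,j\}$. Suppose that $\int\|\bxi_e\|v_e^{1/2}dh<\infty$, or that Assumption \ref{as:isolated} holds and $e$ is regular. Then $\int\widehat G_{ij}\bxi_e\,dh$ is bounded in $L^2$, and
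\[
\sqrt N\int\Psi_{c_e}(\widehat Q_{ij},Q_{ij})\,\bxi_e\,dh=\int\widehat G_{ij}\,\bxi_e\,dh+o_P(1).
\]
Moreover, $\int\widehat G_{ij}\bxi_e\one\{\|\bxi_e\|>L\}\,dh\to\bm0$ in $L^2$ as $L\to\infty$, uniformly in $n$.
\end{lemma}

\begin{proof}
Let $|g|\le\|\bxi_e\|$. By Minkowski's inequality and Lemma \ref{lem:edge}, the $L^2$-norm of $\int\widehat G_{ij}g\,dh$ is at most a constant times $\int|g|v_e^{1/2}dh$. Under Assumption \ref{as:isolated}, Lemma \ref{lem:edge}, truncation and Fatou's lemma also bound it by a constant times $J_e(|g|\,dh)^{1/2}$. The two $L^2$ statements follow by dominated convergence.

Let $c_e\le1$. We have $\Ex|\widehat Q_{ij}-Q_e|\le2Q_e$ and $\var\widehat Q_{ij}\lesssim v_e/N$. By \eqref{eq:psi2}, the expected norm of the linearization error is at most a constant times
\begin{equation}\label{eq:rem}
\sqrt N\int\|\bxi_e\|\min\{q_e,\,v_e/(Nq_e)\}\,dh .
\end{equation}
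The quantity $\sqrt N\min\{q_e,v_e/(Nq_e)\}$ is at most $v_e^{1/2}$ and tends to zero for each $h$. So \eqref{eq:rem} tends to zero under the first hypothesis. Under the second, $v_e\lesssim q_e$, and \eqref{eq:rem} is at most a constant times
\[
\sqrt N\int_0^{1/N}F_e(x)\,dx\le\Big\{\int_0^{1/N}F_e(x)^2dx\Big\}^{1/2}\to0 .
\]
If $c_e>1$, then $\max(1,\widehat Q_{ij}/Q_e)^{c_e-1}\|\bxi_e\|\le O_P(1)\,w\|\nabla(Q_e^{c_e})\|$ uniformly in $h$. The first argument applies with this integrable function in place of $\|\bxi_e\|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:normal}}\label{app:normal}

By Lemma \ref{lem:edge} and \eqref{eq:sigma},
\[
S=4\sum_{e,e'}\iint\sigma_{ee'}(s,h)\,\bxi_e(s)\bxi_{e'}(h)^\top ds\,dh .
\]
This converges absolutely by the bounds after \eqref{eq:sigma}, together with \eqref{eq:dyadic} in case (b). By Lemma \ref{lem:linear}, $\sqrt N\bm A_n=\sum_{i,j}\int\widehat G_{ij}\bxi_{ij}\,dh+o_P(1)$.

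Replace each $\bxi_e$ by $\bxi_e\one\{\|\bxi_e\|\le L\}$. By Lemmas \ref{lem:edge} and \ref{lem:gauss} and the Cram\'er--Wold device, the resulting sum converges to a centered normal law. Its covariance matrix is the truncated version of $S$, which tends to $S$ as $L\to\infty$. The truncation error is uniformly small in $L^2$ by Lemma \ref{lem:linear}. Hence $\sqrt N\bm A_n\Dcon\mathcal N(\bm0,S)$, and Lemma \ref{lem:expand} finishes the proof.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:poisson}}\label{app:poisson}

By \eqref{eq:Fbound}, every singular $e$ has $c_e<1$, and $s_n\to0$. Also $Ns_n^2\ge\int_{1/N}^\infty F^2\to\infty$. By Lemma \ref{lem:linear}, the regular $e$ contribute $O_P(N^{-1/2})=o_P(s_n)$ to $\bm A_n$, and we drop them. In view of Lemma \ref{lem:expand}, it suffices to compare $\bm A_n/s_n$ with $\bm A_n^*/s_n$.

Put $\bm\mu_{n,e}(dh)=\bxi_e(h)\,dh/(Ns_n)$ and $\bar F_n(t)=F(t/N)/(Ns_n)$. The total variation of $\bm\mu_{n,e}$ on $\{Nq_e\ge t\}$ is at most $\bar F_n(t)$. The definition of $s_n$ says that
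\begin{equation}\label{eq:normalize}
\int_0^1\bar F_n(t)\,dt+\Big\{\int_1^\infty\bar F_n(t)^2dt\Big\}^{1/2}=1 .
\end{equation}
Since $\bar F_n$ is nonincreasing, it follows that
\begin{equation}\label{eq:Fn}
\bar F_n(t)\le\frac1t\quad(t\le1),\qquad\int_0^\infty\bar F_n(t\vee1)^2dt\le2,\qquad\bar F_n(t)\le\sqrt{2/t}\quad(t\ge1).
\end{equation}

\medskip\noindent\emph{Step 1: three ranges of distance.}
Fix $L>1$ and split $\int\Psi_{c_e}(\widehat M_{ij},Nq_e)\,d\bm\mu_{n,e}$ according to the value of $t=Nq_e(h)$.

On $\{t<1/L\}$, $\widehat M_{ij}$ vanishes identically with probability at least $1-1/L$, by Lemma \ref{lem:edge} and Markov's inequality. The integral over this range then equals the constant $-c_e^{-1}\int_{\{t<1/L\}}t\,d\bm\mu_{n,e}$, which is bounded by \eqref{eq:normalize}.

The range $\{1/L\le t\le L\}$ has total variation at most $L$. Divide $[1/L,L]$ into intervals of length at most $\iota<1$. Pick $t_k$ in the $k$th interval and $h_k=h_{k,n,e}$ with $Nq_e(h_k)=t_k$. If $Nq_e(h)$ lies in this interval, Lemma \ref{lem:edge} gives
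\[
\Ex|\widehat M_{ij}(h)-M_e(D_n,h_k)|\le\iota+O\big((L/n)^{1/2}\big).
\]
Since $|y^c-z^c|\le|y-z|^c$ for $c\le1$, replacing the integrand by $\Psi_{c_e}(M_e(D_n,h_k),t_k)$ costs $O(\iota^{c_e}+n^{-c_e/2})$ in $L^1$. The constant here depends on $L$.

On $\{t>L\}$, \eqref{eq:psi2} and $\var\widehat M_{ij}(h)\lesssim t$ show that replacing the integrand by $\widehat M_{ij}-t$ costs $O(\bar F_n(L))=O(L^{-1/2})$ in $L^1$. By \eqref{eq:J} and \eqref{eq:Fn}, the restriction $\mu$ of $|\bm\mu_{n,e}|$ to this range has $NJ_e(\mu)\le2$. So, by Lemma \ref{lem:edge}, replacing $\widehat M_{ij}$ by $M_e(D_n,\cdot)$ costs $O(n^{-1/2})$ in $L^2$. Choose $\omega_n\to0$ so slowly that $N\omega_n\to\infty$ and $F(\omega_n)=o(\sqrt Ns_n)$. The part of the linear term with $q_e>\omega_n$ has $L^2$-norm $O(F(\omega_n)/(\sqrt Ns_n))=o(1)$, and we discard it.

\medskip\noindent\emph{Step 2: comparison.}
Up to these errors, $\bm A_n/s_n$ is the sum of a bounded constant, a linear combination of the variables $\Psi_{c_e}(M_e(D_n,h_k),t_k)$ with bounded coefficients, and
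\[
\bm T_n=2\sum_{e\in\mathcal E_0}\int_{\{L/N<q_e\le\omega_n\}}\{M_e(D_n,h)-Nq_e(h)\}\,\bm\mu_{n,e}(dh).
\]
The same estimates apply to $\bm A_n^*/s_n$. They give the same constant and coefficients, with $\Pi_e(Nq_e(h))$ in place of $M_e(D_n,h)$.

The vector formed by $\bm T_n$ and the variables $M_e(D_n,h_k)-t_k$ is bounded in $L^2$, and so is its Poisson counterpart. Every fixed linear combination of its coordinates satisfies the hypotheses of Lemma \ref{lem:poisson}, because a unit mass at $h_k$ has $NJ_e=t_k$ and $J_e^{1/2}$ is subadditive. Hence every subsequence has a further subsequence along which the constant and the coefficients converge and the two vectors have a common weak limit. Now let $\iota\to0$ and then $L\to\infty$. This proves tightness, and \eqref{eq:approx} for bounded Lipschitz $g$. Tightness extends it to bounded continuous $g$.

\medskip\noindent\emph{Step 3: the rate cannot be improved.}
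Assume \eqref{eq:cone}, and suppose that $\bm A_n^*/s_n\to\bm0$ in probability. Its summands are independent, so the characteristic function of each tends to one in modulus. Each summand is therefore a constant plus $o_P(1)$.

Fix $e\in\mathcal E_0$ and write $\Pi=\Pi_e$ and $\Psi=\Psi_{c_e}$. Let $\pi_n$ be the image under $h\mapsto Nq_e(h)$ of the nonnegative measure $\one\{q_e\le\omega\}\bm u_e^\top\bm\mu_{n,e}$. By \eqref{eq:psi1}, the range $\{q_e>\omega\}$ contributes $O_P(1/(\sqrt Ns_n))$. So there are constants $y_n$ with
\begin{equation}\label{eq:degenerate}
Y_n(\Pi):=\int\Psi(\Pi(t),t)\,\pi_n(dt)=y_n+o_P(1).
\end{equation}
The tail $\bar\pi_n(t)=\pi_n([t,\infty))$ satisfies $\bar\pi_n\lesssim\bar F_n$. By \eqref{eq:cone},
\begin{equation}\label{eq:tails}
\frac{F_e(t/N)}{Ns_n}\le\bar\pi_n(t)+\frac{F_e(\omega)}{Ns_n}\one\{t\le Nq_e(R)\},
\end{equation}
and the last term tends to zero uniformly and in $L^2(dt)$.

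Fix $0<a<L$ and obtain $\Pi^+$ by adding to $\Pi$ an independent uniform point in $(0,a)$. The law of $\Pi^+$ has density $\Pi(a)/a$ with respect to that of $\Pi$. So \eqref{eq:degenerate} also holds for $\Pi^+$, with the same $y_n$. Since $\Psi$ increases in its first argument,
\[
Y_n(\Pi^+)-Y_n(\Pi)\ge\pi_n([a,L])\inf_{a\le t\le L}\{\Psi(\Pi(t)+1,t)-\Psi(\Pi(t),t)\}.
\]
The infimum is positive and does not depend on $n$. Hence $\pi_n([a,L])\to0$. As $\bar\pi_n(L)\lesssim L^{-1/2}$ for $L\ge1$, we get $\bar\pi_n(a)\to0$ for every $a>0$.

For $a<1$, the process $\Pi$ vanishes on $(0,a)$ with probability at least $1-a$, and the mass of $[a,1]$ tends to zero. So the part of $Y_n(\Pi)$ with $t<1$ is a constant plus $o_P(1)$. By \eqref{eq:psi2}, the rest differs from $\int\bar\pi_n(t\vee1)\{\Pi(dt)-dt\}$ by $O_P(\bar\pi_n(1))=o_P(1)$. The characteristic function of this integral at one has modulus
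\[
\exp\Big[-\int_0^\infty\{1-\cos\bar\pi_n(t\vee1)\}\,dt\Big],
\]
which tends to one by \eqref{eq:degenerate}. Since $\bar\pi_n(1)\to0$, this forces $\int_1^\infty\bar\pi_n^2\to0$.

Summing \eqref{eq:tails} over $e\in\mathcal E_0$, we find that $\bar F_n(a)\to0$ for every $a>0$ and that $\int_1^\infty\bar F_n^2\to0$. Let $H(x)=\int_0^xF$. By \eqref{eq:normalize}, $H(a/N)/s_n\to1$ for every $a\in(0,1]$. Since $H$ is nondecreasing and $N_{n+1}/N_n$ is bounded, $H(x/2)/H(x)\to1$ as $x\downarrow0$. Then $H(2^{-k})$ decays more slowly than any geometric sequence. But \eqref{eq:Fbound} bounds $H(x)$ by a constant times a positive power of $x$. This contradiction and \eqref{eq:approx} prove the last assertion.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:three}}\label{app:three}

By \eqref{eq:power},
\[
\bxi_e(h)=c_e^2\varrho_e^{2c_e-1}h^{a_e(\kappa_e-1)-1}\{\bm d_e+o(1)\}.
\]
If $\kappa_e\ge1$, then $F_e(x)=O(\log(1/x))$ as $x\downarrow0$. If $\kappa_e<1$, integration gives
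\begin{equation}\label{eq:fe}
\bm f_e(x):=2\int\bxi_e\one\{q_e\ge x\}\,dh=\frac{x^{\kappa_e-1}}{1-\kappa_e}\{\bze_e+o(1)\},\qquad F_e(x)\asymp x^{\kappa_e-1}.
\end{equation}
So $e$ is singular exactly when $\kappa_e\le1/2$, and (a) follows from Theorem \ref{thm:normal}. In case (b), $s_n\asymp(\log N/N)^{1/2}$, and in case (c), $s_n\asymp N^{-\kappa}$. By Theorem \ref{thm:poisson}, it remains to study the independent summands $\bm A_{n,e}^*$ of $\bm A_n^*$.

Let $\kappa_e=1/2$. By \eqref{eq:psi1}, the range $\{Nq_e<1\}$ contributes $O_P(\int_0^{1/N}F_e)$. By \eqref{eq:psi2}, linearizing on the remaining range costs $O_P(F_e(1/N)/N)$. Both terms are $O_P(N^{-1/2})$, so
\[
\bm A_{n,e}^*=\frac1N\int_0^\infty\bm f_e\Big(\frac{t\vee1}N\Big)\{\Pi_e(dt)-dt\}+O_P(N^{-1/2}).
\]
By \eqref{eq:fe}, the first term has covariance matrix $\{4\bze_e\bze_e^\top+o(1)\}\log N/N$. Its jumps are $O(N^{-1/2})$, which is negligible on the scale $(\log N/N)^{1/2}$. Expanding its characteristic function shows that it is asymptotically normal. This proves (b).

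Let $\kappa_e<1/2$. For fixed $h_0>0$, the range $h>h_0$ contributes $O_P(N^{-1/2})$. On $(0,h_0]$, substitute $h=\{\nu_et/(\varrho_eN)\}^{1/a_e}$. For fixed $t$,
\[
Nq_e(h)\to t,\qquad2N^{\kappa_e-1}\bxi_e(h)\frac{dh}{dt}\to\bze_e\,t^{\kappa_e-2}.
\]
If $h_0$ is small, these two quantities are $O(t)$ and $O(t^{\kappa_e-2})$ uniformly. By \eqref{eq:psi1}, $\Ex|\Psi_{c_e}(\Pi_e(t),t)|\lesssim\min(t,t^{1/2})$, and $\min(t,t^{1/2})t^{\kappa_e-2}$ is integrable. The map $t\mapsto\Psi_{c_e}(\Pi_e(t),t)$ is continuous in $L^1$. Dominated convergence now gives
\[
N^{\kappa_e}\bm A_{n,e}^*\to\bze_e\int_0^\infty\Psi_{c_e}(\Pi_e(t),t)\,t^{\kappa_e-2}dt\quad\text{in probability}.
\]
The summands with $\kappa_e>\kappa$ are $o_P(N^{-\kappa})$, so the limit in (c) follows.

Strict concavity of $x^{c_e}$ gives $\Ex\Xi_e<0$. Adding a uniform point in $(0,1)$ strictly increases $\Xi_e$ and changes the law of $\Pi_e$ absolutely continuously. So $\Xi_e$ is not constant. Next, $\Psi_c(y,t)\ge-(t-y)_+/c$ and $P(\Pi_e(t)\le t-x)\le\exp\{-x^2/(2t)\}$. By Minkowski's inequality, for $r\ge1$,
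\[
\|(-\Xi_e)_+\|_r\lesssim\int_0^\infty\min(t,\sqrt{rt})\,t^{\kappa-2}dt\lesssim r^\kappa .
\]
For a nonconstant normal variable this norm grows like $r^{1/2}$. Hence $\Xi_e$ is not normal. By Cram\'er's decomposition theorem, applied to the projection on one of the $\bze_e$, neither is $\sum_e\bze_e\Xi_e$.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:data}}\label{app:data}

We mark dependence on $\tau$ by a subscript and set $\bxi_{e,\tau}(h)=\bm0$ for $h>r$. The function $(\bt,\tau)\mapsto\|\Phi_\tau(\bt)-\Phi_\tau(\bt_0)\|$ is continuous by dominated convergence, and positive for $\bt\ne\bt_0$. By compactness, it is bounded below when $\bt$ is outside a neighborhood of $\bt_0$. Likewise $B_\tau^{-1}$ is continuous and bounded. The bound on $\Delta_n$ in Lemma \ref{lem:expand} is uniform in $\tau$, and by \eqref{eq:logder} so are the bounds on $\dot\Phi_\tau$. Hence Lemma \ref{lem:expand} holds uniformly on $\mathcal T$.

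Put $\bar\xi_e=wQ_e^{2c_--1}$. By \eqref{eq:logder}, uniformly in $h$ and $\tau$,
\[
\|\bxi_{e,\tau}\|\lesssim\bar\xi_e,\qquad\max(1,\widehat Q_{ij}/Q_e)^{(c_e-1)_+}\|\bxi_{e,\tau}\|\le O_P(1)\,\bar\xi_e .
\]
Use \eqref{eq:psi2}, and then \eqref{eq:rem} with $\bar\xi_e$ in place of $\|\bxi_e\|$. By \eqref{eq:envelope},
\[
\sup_\tau\|\sqrt N\bm A_{n,\tau}-\bm L_n(\tau)\|=o_P(1),\qquad\bm L_n(\tau)=\sum_{i,j}\int\widehat G_{ij}\,\bxi_{ij,\tau}\,dh .
\]
By the Cauchy--Schwarz inequality, with integrals over $\{\bar\xi_e>0\}$,
\[
\Big\|\int\widehat G_{ij}(\bxi_{e,\tau}-\bxi_{e,\tau'})\,dh\Big\|^2\le\int\widehat G_{ij}^2\,\frac{\bar\xi_e}{v_e^{1/2}}\,dh\ \int\|\bxi_{e,\tau}-\bxi_{e,\tau'}\|^2\,\frac{v_e^{1/2}}{\bar\xi_e}\,dh .
\]
The first factor has bounded mean by \eqref{eq:envelope}. The second is continuous in $(\tau,\tau')$ by dominated convergence, so it tends to zero uniformly as $\tau-\tau'\to0$. The same inequality without $\bxi_{e,\tau'}$ gives $\sup_\tau\|\bm L_n(\tau)\|=O_P(1)$. Consequently
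\[
\sup_\tau\|\sqrt N\{\htn(\tau)-\bt_0\}-B_\tau^{-1}\bm L_n(\tau)\|=o_P(1),\qquad\bm L_n(\widehat\tau_n)-\bm L_n(\tau_0)=o_P(1).
\]
Theorem \ref{thm:normal}(a), applied at $\tau_0$, completes the proof.\hfill$\Box$

\section{Technical lemmas}\label{app:tech}

Given bounded real functions $f_e$ on $[0,R]$, sum $f_e(\text{length})$ over all $e$ and all $e$-pairs of length at most $R$ located in $A$, and subtract the mean. We call the result $T(A)$ a \emph{pair statistic}. It is additive in $A$. The basic example is
\[
T_{e,h}(A)=M_e(A,h)-|A|q_e(h).
\]
We put $\eta=\varepsilon/(4d+3\varepsilon+1)$, with $\varepsilon$ from Assumption \ref{as:process}, and $\gamma=\eta/4$.

\subsection{Blocks and tails}

\begin{lemma}\label{lem:block}
Let $T$ be a pair statistic with $\var T(A)\le\sigma^2|A|$ for all bounded Borel sets $A$, and let $\chi(A)=\Ex\ee^{\ii T(A)}$. Let $L\ge1$ and $L^{1-\eta}/2\le\ell\le L$. If $W$ is a union of $k$ distinct translates of $\Lambda_\ell$ by points of $\ell\mathbb Z^d$ and has diameter $O(L)$, then
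\[
|\chi(W)-\chi(\Lambda_\ell)^k|\lesssim L^{-\eta}(1+\sigma L^{d/2}),
\]
with a constant that does not depend on $T$. Consequently, if $T$ depends on $n$, $\sigma^2\lesssim1/N$ and $n^{1-\eta}/2\le\ell=o(n)$, then $\chi(D_n)-\chi(\Lambda_\ell)^{k_n}\to0$ for some integers $k_n\sim N/\ell^d$.
\end{lemma}

\begin{proof}
We may assume that $L$ is large. Shrink each cube to side $\ell-g$, where $g=L^{1-3\eta}$, keeping its lower corner fixed. The volume removed is $O(L^dg/\ell)=O(L^{d-2\eta})$. This changes $\chi(W)$ by $O(\sigma L^{d/2-\eta})$. The same bound holds for $\chi(\Lambda_\ell)^k$, as is seen by taking independent copies of $\underline X$ for the $k$ cubes.

Any family of two or more shrunken cubes is split into two nonempty families by a coordinate slab of width $g$. The statistics of the two families depend on $\underline X$ only in two congruent cubes of side $O(L)$ at distance at least $g-R$. By the covariance inequality for bounded mixing variables, factorizing the characteristic function across the slab costs $O(L^dg^{-d-\varepsilon})$. Complete factorization takes $k-1\lesssim L^{\eta d}$ splits. The total cost is of order $L^{\eta(4d+3\varepsilon)-\varepsilon}=L^{-\eta}$.

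For the last claim, let $W$ be the union of the lattice cubes inside $D_n$. Then $|D_n\setminus W|\lesssim n^{d-1}\ell=o(N)$, so $T(D_n\setminus W)\to0$ in $L^2$.
\end{proof}

For a centered variable $Y$ with finite variance and $t>0$, let
\[
V_Y(t)=t^{-2}\big(1-|\Ex\ee^{\ii tY}|^2\big)=t^{-2}\,\Ex\{1-\cos t(Y-Y')\},
\]
where $Y'$ is an independent copy of $Y$.

\begin{lemma}\label{lem:tail}
We have $V_Y(t)\le V_Y(t/2)\le\var Y$. If $t^2\var Y\le1$, then
\[
\Ex\big[Y^2\one\{|Y|>5/t\}\big]\le15\,\{\var Y-V_Y(t)\}.
\]
\end{lemma}

\begin{proof}
The first claim follows from $1-\cos2x\le4(1-\cos x)\le2x^2$. With $Z=Y-Y'$,
\begin{equation}\label{eq:defect}
\var Y-V_Y(t)=\Ex\{Z^2/2-t^{-2}(1-\cos tZ)\}\ge\tfrac14\Ex\big[Z^2\one\{|Z|\ge3/t\}\big].
\end{equation}
The event $\{|Y'|\le2/t\}$ has probability at least $3/4$. On this event, $|Y|>5/t$ implies $|Z|\ge3|Y|/5\ge3/t$. Finally, $\frac14\cdot\frac9{25}\cdot\frac34>\frac1{15}$.
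\end{proof}

We pass from single distances to integrals by Minkowski's inequality, in the form
\begin{equation}\label{eq:mink}
\Big\|\Big(\Big|\int Y_h\,d\mu\Big|-\int a_h\,d|\mu|\Big)_+\Big\|_2\le\int\big\|(|Y_h|-a_h)_+\big\|_2\,d|\mu| .
\end{equation}
We also use $(|y|-a)_+^2\le y^2\one\{|y|>a\}$ and $y^2\one\{|y|>2a\}\le4(|y|-a)_+^2$.

\subsection{Normal approximation at fixed distances}

\begin{lemma}\label{lem:gauss}
Assume \eqref{eq:UI}. For bounded real functions $g_e$,
\[
\frac1{\sqrt N}\sum_e\int_0^RT_{e,h}(D_n)g_e(h)\,dh\Dcon\mathcal N\Big(0,\sum_{e,e'}\iint\sigma_{ee'}(s,h)g_e(s)g_{e'}(h)\,ds\,dh\Big).
\]
\end{lemma}

\begin{proof}
Let $\ell=n^{1-\eta}$. Fix $e$ and $h$, and write $T=T_{e,h}$, $\sigma^2=\sigma_{ee}(h,h)$ and $Y_n=T(D_n)/\sqrt N$. By \eqref{eq:UI} and Lemma \ref{lem:edge}, the variables $Y_n^2$ are uniformly integrable. Given $\iota>0$, the identity in \eqref{eq:defect} therefore yields $u>0$ such that $V_{Y_n}(u)\ge\sigma^2-\iota$ for all large $n$.

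We use this in the smaller window with index $n'=\lceil n^{1-\eta/2}\rceil$ and volume $N'$. Since $(n')^{1-\eta}\le\ell=o(n')$, Lemma \ref{lem:block} applies there to $uT/\sqrt{N'}$. With $1-y^k\le k(1-y)$ for $y\in[0,1]$, it gives
\[
\ell^{-d}\,V_{T(\Lambda_\ell)}(u/\sqrt{N'})\ge\sigma^2-\iota-o(1).
\]
By Lemma \ref{lem:tail} and \eqref{eq:sigma},
\[
\limsup_n\ell^{-d}\,\Ex\big[T(\Lambda_\ell)^2\one\{|T(\Lambda_\ell)|>5\sqrt{N'}/u\}\big]\le15\iota .
\]
Since $N'=o(N)$ and $\iota$ is arbitrary, $\ell^{-d}\Ex(|T(\Lambda_\ell)|-x\sqrt N)_+^2\to0$ for every $x>0$.

This quantity is at most $v_e(R)$. By \eqref{eq:mink} and dominated convergence, the same limit holds with $\sum_e\int T_{e,h}g_e\,dh$ in place of $T$. That is Lindeberg's condition for a sum of $k_n\sim N/\ell^d$ independent copies of the statistic on $\Lambda_\ell$, normalized by $\sqrt N$. The variances converge by \eqref{eq:sigma}. Lemma \ref{lem:block} transfers the normal limit to $D_n$.
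\end{proof}

\subsection{Poisson approximation at small distances}

At small distances, a quantitative Lindeberg condition follows from mixing and second moments of the pair counts alone.

\begin{lemma}\label{lem:sparse}
Under Assumption \ref{as:isolated}, there are $\delta',q_0>0$ such that, whenever $q=q_e(h)\le q_0$ and $\ell\ge1$,
\[
\Ex\big\{|T_{e,h}(\Lambda_\ell)|-1-15\ell^\gamma(q\ell^d)^{1/2}\big\}_+^2\lesssim q^{1+\delta'}\ell^d .
\]
\end{lemma}

\begin{proof}
Assume $q>0$. Write $T=T_{e,h}$ and $M_\ell=M_e(\Lambda_\ell,h)$. Put $\beta=\gamma/(4d)$ and $\delta'=\min(\beta,\delta)$. By Lemma \ref{lem:cov},
\begin{equation}\label{eq:varsparse}
\var T(A)=q|A|\{1+O(q^\delta)\}\le2q|A|
\end{equation}
when $q_0$ is small. In particular, if $q\ell^d\le q^\beta$, then
\begin{equation}\label{eq:factorial}
\Ex M_\ell(M_\ell-1)=(q\ell^d)^2+O(q^{1+\delta}\ell^d)\lesssim q^{1+\delta'}\ell^d .
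\end{equation}
This settles the case $q\ell^d\le q^\beta$, because then $(|T(\Lambda_\ell)|-1)_+^2\le M_\ell(M_\ell-1)$.

For larger cubes, let $\rho_\ell(t)=\ell^{-d}V_{T(\Lambda_\ell)}(t)$. Let $t_\ell$ be the largest number of the form $2^k$, $k\in\mathbb Z$, with $2q\ell^dt_\ell^2\le\ell^{-\gamma}$. Then $q\ell^dt_\ell^2\asymp\ell^{-\gamma}$. We bound $\rho_\ell(t_\ell)$ from below on a small cube and then repeatedly double the side.

\emph{The small cube.} Given $\ell$ with $q\ell^d>q^\beta$, choose $\ell_0=2^{-k}\ell$, $k\ge1$, with $2^{-d}q^\beta<q\ell_0^d\le q^\beta$. Then $\ell_0\ge q^{-1/(2d)}/2\ge1$ for small $q_0$. It follows that $\ell_0^{-\gamma}\lesssim q^{2\beta}$ and $t_{\ell_0}^2\lesssim q^\beta$. For $M=M_{\ell_0}$, we have $P(M=0)\ge1-\Ex M$ and $P(M=1)\ge\Ex M-\Ex M(M-1)$. By \eqref{eq:factorial},
\begin{equation}\label{eq:base}
\rho_{\ell_0}(t_{\ell_0})\ge2\ell_0^{-d}P(M=0)P(M=1)\,\frac{1-\cos t_{\ell_0}}{t_{\ell_0}^2}\ge q-O(q^{1+\delta'}).
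\end{equation}

\emph{Doubling.} Let $L\ge1$ and $y=t_L^2L^d\rho_L(t_L)$, so that $0\le y\le L^{-\gamma}$. Apply Lemma \ref{lem:block} to $t_LT$ and the $2^d$ subcubes of $\Lambda_{2L}$. Here $\sigma^2L^d=2qt_L^2L^d\le1$, so
\[
t_L^2(2L)^d\rho_{2L}(t_L)\ge1-(1-y)^{2^d}-O(L^{-\eta})\ge2^dy-O(L^{-2\gamma}).
\]
Divide by $t_L^2(2L)^d\asymp L^{-\gamma}/q$. Since $t_{2L}=2^{-j}t_L$ for some integer $j\ge0$, Lemma \ref{lem:tail} gives
\[
\rho_{2L}(t_{2L})\ge\rho_{2L}(t_L)\ge\rho_L(t_L)-O(qL^{-\gamma}).
\]

Apply this for $L=\ell_0,2\ell_0,\dots,\ell/2$. The losses form a geometric series with sum $O(q\ell_0^{-\gamma})=O(q^{1+2\beta})$. With \eqref{eq:base}, we obtain $\rho_\ell(t_\ell)\ge q-O(q^{1+\delta'})$. By \eqref{eq:varsparse} and Lemma \ref{lem:tail},
\[
\Ex\big[T(\Lambda_\ell)^2\one\{|T(\Lambda_\ell)|>5/t_\ell\}\big]\lesssim q^{1+\delta'}\ell^d .
\]
It remains to note that $5/t_\ell\le5(8q\ell^{d+\gamma})^{1/2}\le15\ell^\gamma(q\ell^d)^{1/2}$.
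\end{proof}

The last lemma treats all small scales at once, from those that contain a bounded number of pairs to those that contain $o(N)$ pairs.

\begin{lemma}\label{lem:poisson}
Let Assumption \ref{as:isolated} hold and let $\omega_n\to0$. For each $e$, let $\mu_{n,e}$ be a finite signed measure concentrated on $\{q_e\le\omega_n\}$, with $NJ_e(|\mu_{n,e}|)\lesssim1$. Put
\[
T(A)=\sum_e\int T_{e,h}(A)\,\mu_{n,e}(dh),\qquad T^*=\sum_e\int\{\Pi_e(Nq_e)-Nq_e\}\,d\mu_{n,e}.
\]
Then $\Ex\ee^{\ii T(D_n)}-\Ex\ee^{\ii T^*}\to0$.
\end{lemma}

\begin{proof}
Let $f_e(r)=\mu_{n,e}([r,R])$, so that $T$ is the pair statistic of $f=(f_e)$. For a family $g=(g_e)$, write $\langle g\rangle=N\sum_e\int g_e\,dq_e$. Then $\Ex\ee^{\ii T^*}=\exp\langle\ee^{\ii f}-1-\ii f\rangle$. The exponent is bounded, since $\langle f^2\rangle\lesssim1$ by \eqref{eq:J}.

Suppose that $|g_e(r)|$ and $|\tilde g_e(r)|$ are at most $|\mu_{n,e}|([r,R])$. By Lemma \ref{lem:cov}, Assumption \ref{as:isolated} and \eqref{eq:dyadic}, their sums over the pairs located in $A$ satisfy
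\begin{equation}\label{eq:covpoisson}
\cov\Big(\sum g,\sum\tilde g\Big)=\frac{|A|}N\big\{\langle g\tilde g\rangle+O(\omega_n^\delta)\big\}.
\end{equation}
In particular $\var T(A)\lesssim|A|/N$. Let $\ell=n^{1-\eta}$ and $p_n=\ell^d/N\asymp n^{-\eta d}$. By Lemma \ref{lem:block}, it suffices to prove
\begin{equation}\label{eq:goal}
\Ex\ee^{\ii T(\Lambda_\ell)}=1+p_n\langle\ee^{\ii f}-1-\ii f\rangle+o(p_n).
\end{equation}

Split $\mu_{n,e}=\mu_e'+\mu_e''$, where $\mu_e'$ is the restriction to $\{Nq_e\le\log n\}$. Write $f=f'+f''$ and $T(\Lambda_\ell)=T'+T''$ accordingly. The function $f_e'$ vanishes outside $\{Nq_e\le\log n\}$. The Cauchy--Schwarz inequality and \eqref{eq:dyadic} give
\begin{equation}\label{eq:split}
\langle|f'|\rangle\lesssim(\log n)^{1/2},\qquad\sup|f''|\lesssim(\log n)^{-1/2}.
\end{equation}

\emph{The longer pairs.} The range $\{Nq_e>\log n\}$ is covered by $O(\log n)$ dyadic ranges of $q_e$. So the first bound in \eqref{eq:dyadic} gives
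\[
a_n:=\sum_e\int\{1+15\ell^\gamma(q_e\ell^d)^{1/2}\}\,d|\mu_e''|\lesssim(\log n)^{-1/2}+n^\gamma p_n^{1/2}\log n\to0 .
\]
By \eqref{eq:mink}, Lemma \ref{lem:sparse} and the second bound in \eqref{eq:dyadic},
\[
\|(|T''|-a_n)_+\|_2\lesssim\ell^{d/2}\sum_e\int q_e^{(1+\delta')/2}d|\mu_{n,e}|\lesssim p_n^{1/2}\omega_n^{\delta'/2}.
\]
Thus $\Ex[(T'')^2\one\{|T''|>2a_n\}]=o(p_n)$, while $\Ex(T'')^2=p_n\langle(f'')^2\rangle+o(p_n)$ by \eqref{eq:covpoisson}. Taylor's formula and \eqref{eq:split} now give
\begin{equation}\label{eq:long}
\Ex\ee^{\ii T''}=1+p_n\langle\ee^{\ii f''}-1-\ii f''\rangle+o(p_n),\qquad\|\ee^{\ii T''}-1-\ii T''\|_2=o(p_n^{1/2}).
\end{equation}

\emph{The shortest pairs.} Let $Y$ count the pairs of all types $e$ that are located in $\Lambda_\ell$ and whose length $r$ has $Nq_e(r)\le\log n$. By Lemma \ref{lem:cov},
\[
\Ex Y(Y-1)\lesssim(p_n\log n)^2+\ell^d(\log n/N)^{1+\delta}=o(p_n).
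\]
With sums over the pairs located in $\Lambda_\ell$, put $W=\sum f'$ and $Z=\sum(\ee^{\ii f'}-1)$. If $Y\le1$, then $\ee^{\ii W}=1+Z$. In general $|\ee^{\ii W}-1-Z|\le3Y(Y-1)$. Also $\Ex|Z|^2\lesssim p_n+p_n^2\log n\lesssim p_n$, by \eqref{eq:covpoisson} and \eqref{eq:split}.

\emph{Combining the two parts.} These bounds, \eqref{eq:long} and \eqref{eq:covpoisson} give
\begin{align*}
\Ex\ee^{\ii W+\ii T''}&=\Ex\ee^{\ii T''}+\Ex Z+\ii\,\Ex[ZT'']+o(p_n)\\
&=1+p_n\big\langle\ee^{\ii f''}-1-\ii f''+(\ee^{\ii f'}-1)(1+\ii f'')\big\rangle+o(p_n)\\
&=1+p_n\langle\ee^{\ii f}-1-\ii f''\rangle+o(p_n).
\end{align*}
The last step uses $\langle|f'|(f'')^2\rangle\lesssim\sup|f''|\to0$. Finally, $T'=W-p_n\langle f'\rangle$. Multiplying by $\exp(-\ii p_n\langle f'\rangle)$ and using $p_n^2\log n=o(p_n)$ gives \eqref{eq:goal}.
\end{proof}

\end{document}
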